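\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Short Proofs for Concurrent-Learning Based\\ Relative Localization in Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives short, self-contained proofs of the three theorems of L\"u, Ze, Yue, Liu, Wang and Sun on relative localization, and corrects their statements where necessary. The setting is theirs: planar robots with bounded speed and noise-free range and odometry data. Firstly, their main theorem, exponential convergence of the concurrent-learning estimator for a data record of rank two, follows from one matrix inequality, which gives the exact worst-case rate. The originally stated rate follows whenever it is valid, in particular when $2v_{\max}\Delta t\le1$. Secondly, sums of roots of unity show that their circular motions give a record with equal eigenvalues, except in explicitly listed coarse samplings. Thirdly, finite-time approximate agreement on a connected graph follows by using the distance to a box as a Lyapunov function, with no auxiliary lemma. The original agreement constants are recovered when $2v_{\max}\Delta t\le1$ and their two adjustable parameters are small. Examples show that they can fail otherwise.
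\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
The algorithms are unchanged, but their noise-free guarantees improve. If $2v_{\max}\Delta t\le1$, the number of estimator updates that certifies a given accuracy is at least halved, up to rounding. The agreement guarantee now gives each robot its own error bound, proportional to the pairwise localization error, and shows how the waiting time depends on the consensus gain.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that assemble into a shape without external positioning must first find out where their neighbors are and where the shape is to be. L\"u \emph{et al.} \cite{Lu} solve both tasks from range and odometry measurements. Their estimator reuses a finite record of past data, so the motion need not be persistently exciting (PE).

The main theorem of \cite{Lu}, its Theorem~1, states that this estimator converges exponentially at an explicit rate. Its Theorem~2 designs a motion that produces a perfectly conditioned record. Its Theorem~3 carries the pairwise estimates to the whole swarm in finite time. The proofs use six lemmas in total, five of them for Theorem~3.

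We reprove the main theorem and both companions, keeping their numbering. Each printed statement fails for some parameter values, so we also identify the corrections needed. The contributions are the following.

1) For a record of rank two, we bound the eigenvalues of the update matrix directly. This takes two lines and gives the best rate permitted by the record and the speed limit. It therefore implies the rate in \cite{Lu} for all parameters for which that rate is valid.

2) We reduce the analysis of the circular motions to a sum of squares of complex numbers. This yields a necessary and sufficient condition for equal eigenvalues, which holds whenever a period $2\pi$ contains at least three recording windows.

3) For a connected graph with rank-two records, we measure the distance from the agreement error to a suitable box. The localization errors then drop out of the Lyapunov estimate by a sign comparison. The bound holds for every positive gain and tolerance. It implies the constants of \cite{Lu} under four explicit conditions, none of which can simply be removed.

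Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:loc} and~\ref{sec:agree} state the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Related Works}
\label{sec:related}

\subsection{Relative Localization and Concurrent Learning}

The range-based estimators of \cite{Han,Nguyen} converge under PE conditions. Concurrent learning \cite{Chowdhary} replaces such conditions by a rank condition on stored data. Discrete-time versions appear in \cite{Djaneye,Tatari}, where, as in \cite{Lu}, convergence is obtained from the increment of a Lyapunov function.

Our first two proofs apply classical tools. The first is the textbook eigenvalue bound for Richardson iteration \cite[Ch.~4]{Saad}. The second is the description of planar tight frames by a vanishing sum of complex squares; see \cite{Goyal} for unit vectors. We claim no novelty for either tool.

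\subsection{Finite-Time Agreement With Bounded Errors}

Without localization errors, the agreement protocol of \cite{Lu} is a case of one studied by Wang and Xiao \cite{Wang}. With errors, \cite{Lu} bounds a cross term by a case analysis and Young's inequality, and then invokes a practical finite-time stability lemma \cite{Zhu}. Convergence of consensus protocols to a set under bounded disturbances is also studied in \cite{Bauso}.

Distance to a convex set is a standard device in invariance arguments \cite{Brezis}. The sign condition that we use is the complementarity condition of an obstacle problem, and our final integration is that of Bhat and Bernstein \cite{Bhat}. What we add is a choice of box and metric for which the cross term needs no estimate. We know of no proofs of the three theorems other than those in \cite{Lu}. Table~\ref{tab} compares the arguments.

\begin{table}[!t]
\caption{Ingredients of the proofs}
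\label{tab}
\centering
\begin{tabular}{c>{\raggedright\arraybackslash}p{3.7cm}>{\raggedright\arraybackslash}p{2.9cm}}
\toprule
Thm. & In \cite{Lu} & Here\\
\midrule
1 & Lyapunov increment expanded into five matrix terms, each bounded separately & One two-sided matrix inequality\\[1mm]
2 & Eigenvalue lemma, three families of trigonometric identities, entrywise expansion & Sums of roots of unity\\[1mm]
3 & Five lemmas, including five sign cases and Young's inequality & One sign comparison and one integration\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and System Overview}
\label{sec:prelim}

\subsection{Notation}

Robots $0,1,\dots,n$ have positions $p_i\in\mathbb R^2$ and velocities $v_i$ with $\norm{v_i}\le v_{\max}$. Robot $0$ is the seed. We write $p_{ij}=p_i-p_j$ and $d_{ij}=\norm{p_{ij}}$. The sampling times are $t_k=k\Delta t$, and
\[
\bar u=2v_{\max}\Delta t>0
\]
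bounds the relative displacement in one sampling interval. Norms without a subscript are Euclidean or spectral. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The map $\sig(x)^\alpha=\operatorname{sign}(x)|x|^\alpha$ acts on vectors coordinatewise.

\subsection{System Overview}

Let $p_{ij,0}$ be the value of $p_{ij}$ when the odometers are set to zero. Odometry supplies $z_{ij}(t)=p_{ij}(t)-p_{ij,0}$, so it suffices to estimate the constant $p_{ij,0}$. Neighboring robots record data and estimate this constant. A consensus protocol then gives each robot $i$ an estimate of $p_{i0,0}$, which locates the shape.

As in the proofs in \cite{Lu}, measurements are exact, and each record is complete and fixed while the estimator runs. The estimators start at $t_0=0$.

\section{Adaptive Relative Localization}
\label{sec:loc}

\subsection{Relative Localization Problem}

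For a time window $[s,s']$, put $u=z_{ij}(s')-z_{ij}(s)$. Expanding $\norm{p_{ij}(s)+u}^2$ shows that the measured quantity
\[
y=\tfrac12\big(d_{ij}(s')^2-d_{ij}(s)^2-\norm u^2\big)-u^Tz_{ij}(s)
\]
satisfies
\begin{equation}
y=u^Tp_{ij,0}.\label{eq:reg}
\end{equation}
Let $(u(t_k),y(t_k))$ be the pair obtained from $[t_k,t_{k+1}]$, so that $\norm{u(t_k)}\le\bar u$. Let $(u_m,y_m)$, $m=1,\dots,\varsigma$, be the recorded pairs, and set $S_{ij}=\sum_m u_mu_m^T$.

\subsection{Concurrent-Learning Based Estimator}

The estimator of \cite{Lu} is held constant on $[t_k,t_{k+1})$ and is updated by
\begin{align}
\hat p_{ij,0}(t_{k+1})={}&\hat p_{ij,0}(t_k)-\eta_k\sum_{m=1}^{\varsigma}u_m\big(u_m^T\hat p_{ij,0}(t_k)-y_m\big)\notag\\
&-\eta_ku(t_k)\big(u(t_k)^T\hat p_{ij,0}(t_k)-y(t_k)\big),\label{eq:est}
\end{align}
where
\[
\eta_k=\frac{\lambda_{\min}(S_{ij})}{\big(\norm{u(t_k)}^2+\lambda_{\max}(S_{ij})\big)^2}.
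\]
Here $\norm{u(t_k)}^2$ is the largest eigenvalue of $u(t_k)u(t_k)^T$. The error is $\tilde p_{ij,0}=\hat p_{ij,0}-p_{ij,0}$.

\begin{assumption}\label{as:rank}
The matrix $S_{ij}$ has rank two.
\end{assumption}

The rate stated in \cite[Theorem~1]{Lu} is
\[
\lambda_{ij}=\sqrt{1-\frac{\lambda_{\min}(S_{ij})^2}{(\bar u+\lambda_{\max}(S_{ij}))^2}}.
\]

\begin{theorem}\label{th:1}
Under Assumption~\ref{as:rank}, the error of \eqref{eq:est} is globally exponentially stable. For all $k\ge0$,
\begin{equation}
\norm{\tilde p_{ij,0}(t_k)}\le\rho_{ij}^{\,k}\norm{\tilde p_{ij,0}(t_0)},\label{eq:decay}
\end{equation}
where
\[
\rho_{ij}=1-\frac{\lambda_{\min}(S_{ij})^2}{(\bar u^2+\lambda_{\max}(S_{ij}))^2}\in(0,1).
\]
For every such $S_{ij}$ and every $\bar u$, some motion within the speed limit and some nonzero initial error give equality for all $k$. If $\bar u\le1$, then $\rho_{ij}\le\lambda_{ij}^2<\lambda_{ij}$.
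\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{pf:1}.
\end{IEEEproof}

\begin{remark}
By the equality case, $\lambda_{ij}$ is a valid rate for all motions within the speed limit if and only if $\rho_{ij}\le\lambda_{ij}$. Thus Theorem~\ref{th:1} contains the original statement wherever that statement is true. The proof in \cite{Lu} uses $\norm u$ for the largest eigenvalue of $uu^T$, in place of $\norm u^2$. This is harmless when $\bar u\le1$, which covers the simulations and experiments reported there.
\end{remark}

\subsection{Localization Enhancement Motion}

For a fixed value of $\lambda_{\max}(S_{ij})$, or of the trace, $\rho_{ij}$ is smallest when the two eigenvalues coincide. To arrange this, \cite{Lu} lets the robot with label $l\ge1$ move with
\begin{equation}
v_l(t)=r_l\,[\cos(t/l),\ \sin(t/l)]^T,\qquad r_l>0.\label{eq:circle}
\end{equation}
Robots $i$ and $j$ record $\varsigma=ij\varsigma_0$ consecutive windows of length $2\pi/\varsigma_0$, where $\varsigma_0$ is a positive integer.

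\begin{theorem}\label{th:2}
Let $i\ne j$ be positive integers. With the motion \eqref{eq:circle} and this record, $S_{ij}$ is a positive multiple of the identity if and only if $2\notin\{i\varsigma_0,j\varsigma_0\}$. In particular, $\lambda_{\min}(S_{ij})/\lambda_{\max}(S_{ij})=1$ whenever $\varsigma_0\ge3$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{pf:2}.
\end{IEEEproof}

\begin{remark}
The exception is absent from \cite[Theorem~2]{Lu}. It occurs when a robot makes exactly half a turn per window. Formula \eqref{eq:circle} is undefined for the seed, which may use any spare positive label. With that convention and $\varsigma_0\ge3$, Theorem~\ref{th:2} supplies Assumption~\ref{as:rank} on every edge.
\end{remark}

\section{Distributed Shape Localization Agreement}
\label{sec:agree}

\subsection{Finite-Time Consensus Based Estimator}

Let $\mathcal G$ be the undirected initial measurement graph. Let $\N_i$ be the set of neighbors of $i$ in $\mathcal G$, including the seed if it is adjacent. With $\hat q_{0,0}\equiv0$, the protocol of \cite{Lu} for $i=1,\dots,n$ is
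\begin{equation}
\dot{\hat q}_{i,0}=-c_1\sig\Big(\sum_{j\in\N_i}(\hat q_{i,0}-\hat q_{j,0}-\hat p_{ij,0})\Big)^\alpha,\label{eq:prot}
\end{equation}
where $c_1>0$ and $0<\alpha<1$. On each sampling interval the right side is a continuous function of the state with sublinear growth. Solutions therefore exist for all $t\ge0$ and are piecewise $C^1$. Put $\tilde q_{i,0}=\hat q_{i,0}-p_{i0,0}$, and stack these errors into $\tilde q\in\mathbb R^{2n}$.

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is connected, and Assumption~\ref{as:rank} holds for all $i\ge1$ and $j\in\N_i$.
\end{assumption}

Protocol \eqref{eq:prot} presupposes that the initial links stay available. In \cite{Lu}, neighbors start within distance $r_{\rm neigh}<r_{\rm sense}-r_i-r_j$, where $r_{\rm sense}$ is the sensing range. The triangle inequality then preserves each link as long as every robot $l$ stays within $r_l$ of its starting point. For a circular path, $r_l$ must here be read as the diameter. The radii play no other role.

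Let $H$ be the Laplacian of $\mathcal G$ with the seed's row and column deleted; this is $\mathcal L+\mathcal B$ in \cite{Lu}. We extend every $x\in\mathbb R^n$ by $x_0=0$. Then
\[
(Hx)_i=\sum_{j\in\N_i}(x_i-x_j),\quad x^THx=\sum_{\text{edges }\{i,j\}}(x_i-x_j)^2,
\]
so $H$ is positive definite by connectedness. Define
\begin{gather*}
\sigma=\lambda_{\min}(H),\qquad V_l=\tfrac12\tilde q^T(H\otimes I_2)\tilde q,\\
\nu=[\,|\N_1|,\dots,|\N_n|\,]^T,\qquad\theta=H^{-1}\nu.
\end{gather*}

\begin{theorem}\label{th:3}
Let Assumption~\ref{as:graph} hold and let $\varepsilon>0$. Choose $T_a\ge0$ such that
\begin{equation}
\rho_{ij}^{\lfloor T_a/\Delta t\rfloor}\norm{\tilde p_{ij,0}(t_0)}\le\varepsilon\quad(i\ge1,\ j\in\N_i),\label{eq:Ta}
\end{equation}
and set
\[
T_l=\frac{(2V_l(T_a))^{\frac{1-\alpha}2}}{c_1(1-\alpha)\,\sigma^{\frac{1+\alpha}2}}.
\]
Then every solution of \eqref{eq:est} and \eqref{eq:prot} satisfies, for all $t\ge T_a+T_l$ and $i=1,\dots,n$,
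\begin{equation}
\norm{\tilde q_{i,0}(t)}_\infty\le\varepsilon\theta_i,\qquad
\norm{\tilde q(t)}\le\frac{\sqrt2\,\varepsilon\norm\nu}{\sigma}.\label{eq:box}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{pf:3}.
\end{IEEEproof}

\begin{remark}
The equation $H\theta=\nu$ says that $\theta_i$ is the expected number of steps a random walk from $i$ takes to reach the seed \cite{Lovasz}. The bound $\varepsilon\theta_i$ cannot be lowered using only $\norm{\tilde p_{ij,0}}\le\varepsilon$. Indeed, if all pairwise errors were frozen at $[\varepsilon,0]^T$, then $\tilde q_{i,0}=[\varepsilon\theta_i,0]^T$ would be an equilibrium.
\end{remark}

\subsection{Recovery of the Original Constants}

For adjustable parameters $\varepsilon>0$ and $0<\gamma<1$, the statement of \cite[Theorem~3]{Lu} is that $\norm{\tilde q}\le b$ after time $t_a+t_l$, where
\begin{gather*}
b^2=\frac{2^{\frac{1+3\alpha}{2\alpha(1+\alpha)}}\sum_{i=1}^n(\varepsilon\nu_i)^{1+\alpha}}{(1-\gamma)\sigma^2},\\
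t_l=\frac{2(1+\alpha)V_l(t_a)^{\frac{1-\alpha}2}}{\sigma\gamma(1-\alpha)},\\
t_a=\Delta t\,\max_{i\ge1,\,j\in\N_i}\frac{\ln(\varepsilon/\norm{\tilde p_{ij,0}(t_0)})}{\ln\lambda_{ij}}.
\end{gather*}
Pairs with zero initial error are omitted from the maximum. We assume that some pair remains, so that $t_a$ is defined.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:graph} hold, and suppose that
\begin{equation}
\bar u\le1,\quad\gamma\le c_1,\quad\varepsilon\max_i\nu_i\le1,\quad t_a\ge\Delta t.\label{eq:cond}
\end{equation}
Then $\norm{\tilde q(t)}\le b$ for all $t\ge t_a+t_l$.
\end{corollary}
\begin{IEEEproof}
Given in Appendix~\ref{pf:cor}.
\end{IEEEproof}

\begin{remark}
The last three conditions in \eqref{eq:cond} hold for any given system once $\gamma$ and $\varepsilon$ are small enough. Theorem~\ref{th:3} needs none of the four.
\end{remark}

\section{Examples and Necessity of the Corrections}
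\label{sec:examples}

\subsection{Relative Localization}
\label{sec:ex1}

Take $S_{ij}=I$ and $\bar u=2$. The equality case of Theorem~\ref{th:1} decays exactly at the rate $\rho_{ij}=24/25$, whereas $\lambda_{ij}=\sqrt{8/9}<0.95$. So the printed rate can fail for $\bar u>1$, even if a constant factor is allowed.

In Theorem~\ref{th:2}, take $i=1$, $j=2$ and $\varsigma_0=1$. In each window robot $1$ returns to its starting point and robot $2$ moves to the opposite point of its circle. The record has rank one.

\subsection{Shape Localization Agreement}

Let $n=2$, with robots $1$ and $2$ adjacent only to the seed, and let $\alpha=\gamma=\frac12$. Give robot $2$ zero errors. Let $S_{10}$ be diagonal, and let the errors of robot $1$ be $\tilde q_{1,0}=[x,0]^T$ and $\tilde p_{10,0}=[\delta,0]^T$, with $x(0)=\delta(0)>0$. Then $\dot x=-c_1\sig(x-\delta)^{1/2}$.

In each case below, $\delta$ is nonnegative and nonincreasing, so $\delta(t)\le x(t)\le x(0)$. The formulas for $b$ and $t_l$ give
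\[
b=2^{11/6}\varepsilon^{3/4}<4\varepsilon^{3/4},\qquad t_l\le12\sqrt{x(0)}.
\]
Unless stated otherwise, $\Delta t=\bar u=c_1=1$, $S_{10}=I$, and the robots are at rest. Each case violates exactly one condition of \eqref{eq:cond} and has $x(t_a+t_l)>b$.

\subsubsection{Large sampling displacement}
Use the first example of Section~\ref{sec:ex1} with $x(0)=1$. Then $x(t_a+t_l)\ge\rho_{10}^{\,t_a+12}=\rho_{10}^{12}\varepsilon^\beta$, where $\beta=\ln\rho_{10}/\ln\lambda_{10}<0.7$. This exceeds $b$ for small $\varepsilon$.

\subsubsection{Small gain}
Let $x(0)=1$ and $\varepsilon=10^{-4}$, so that $b<0.004$. Since $|\dot x|\le c_1$, we have $x(t_a+t_l)\ge1-c_1(t_a+12)$. As $t_a$ does not depend on $c_1$, this exceeds $b$ for small $c_1$.

\subsubsection{Large tolerance}
Let $\varepsilon=625$, so that $b<500$. Take $S_{10}=\operatorname{diag}(a,1)$ and $x(0)=\varepsilon/\lambda_{10}$. Then $t_a=1$ and $\delta(t_k)=(1-a^2)^kx(0)$. As $a\downarrow0$, the time $t_l$ stays bounded and $x(t_a+t_l)\to625$.

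\subsubsection{Deadline before the first update}
Let $x(0)=10^{-4}$, $\varepsilon=10^{-8}$ and $S_{10}=aI$. As $a\to\infty$, we have $\lambda_{10}\to0$ and $t_a\downarrow0$, while $t_l\le0.12$. But $x=10^{-4}>b$ throughout $[0,1]$.

\section{Conclusion}
\label{sec:concl}

In the noise-free planar model of \cite{Lu}, convergence of the concurrent-learning estimator for a rank-two record reduces to one eigenvalue bound, which is also sharp. The motion design reduces to sums of roots of unity, and agreement on a connected graph reduces to a sign comparison on the boundary of a box. These arguments use none of the six original lemmas, and they give valid replacements for the printed statements where those fail.

\appendices
\section{Theoretical Analysis}

\subsection{Proof of Theorem \ref{th:1}}
\label{pf:1}

Put $a=\lambda_{\min}(S_{ij})>0$, $L_k=\lambda_{\max}(S_{ij})+\norm{u(t_k)}^2$ and $M_k=S_{ij}+u(t_k)u(t_k)^T$. By \eqref{eq:reg} and \eqref{eq:est},
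\[
\tilde p_{ij,0}(t_{k+1})=(I-\eta_kM_k)\,\tilde p_{ij,0}(t_k),\qquad\eta_k=a/L_k^2.
\]
Since $aI\preceq M_k\preceq L_kI$ and $\norm{u(t_k)}\le\bar u$,
\[
0\preceq\Big(1-\frac a{L_k}\Big)I\preceq I-\eta_kM_k\preceq\Big(1-\frac{a^2}{L_k^2}\Big)I\preceq\rho_{ij}I.
\]
Hence $\norm{I-\eta_kM_k}\le\rho_{ij}$, which proves \eqref{eq:decay}. The error is constant between updates, so it is globally exponentially stable.

For equality, take orthonormal eigenvectors $e_-$ and $e_+$ for the smallest and largest eigenvalues of $S_{ij}$. Let $v_i=-v_j=(-1)^kv_{\max}e_+$ on $[t_k,t_{k+1})$. Then $u(t_k)=\pm\bar ue_+$ and $(I-\eta_kM_k)e_-=\rho_{ij}e_-$, so the initial error $e_-$ attains the bound. Finally, $\bar u\le1$ gives $\bar u^2\le\bar u$, and so $\rho_{ij}\le\lambda_{ij}^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:2}}
\label{pf:2}

Identify $\mathbb R^2$ with $\mathbb C$. At a unit vector $e$, the quadratic form of $S_{ij}$ equals
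\[
\sum_m\big(\operatorname{Re}(\bar eu_m)\big)^2=\frac12\sum_m|u_m|^2+\frac12\operatorname{Re}\Big(\bar e^{\,2}\sum_mu_m^2\Big).
\]
Thus $S_{ij}$ is a positive multiple of $I$ exactly when $\sum|u_m|^2>0$ and $\sum u_m^2=0$.

Advancing time by one window multiplies $v_l$ by $\zeta_l=\exp\big(2\pi\sqrt{-1}/(l\varsigma_0)\big)$. Integrating \eqref{eq:circle} therefore gives
\[
u_m=A_i\zeta_i^m-A_j\zeta_j^m,\qquad|A_l|=l\,r_l\,|\zeta_l-1|.
\]
Both $\zeta_i$ and $\zeta_j$ are $\varsigma$-th roots of unity, and $\sum_{m=1}^\varsigma\zeta^m=0$ for every such root $\zeta\ne1$. Neither $\zeta_i\zeta_j$ nor $\zeta_i\bar\zeta_j$ equals $1$, because $1/i\pm1/j$ is not an integer for $i\ne j$. The cross terms vanish, leaving
\[
\sum_m|u_m|^2=\varsigma\big(|A_i|^2+|A_j|^2\big),\quad
\sum_mu_m^2=\varsigma\sum_{\substack{l\in\{i,j\}\\ \zeta_l^2=1}}A_l^2.
\]
Now $A_l=0$ exactly when $\zeta_l=1$, and $\zeta_i\ne\zeta_j$. So the first sum is positive. The second has at most one nonzero term, which is present exactly when some $\zeta_l=-1$, that is, when $l\varsigma_0=2$. \hfill$\blacksquare$

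\subsection{Proof of Theorem \ref{th:3}}
\label{pf:3}

Fix one of the two planar coordinates. Let $x_i$ be that coordinate of $\tilde q_{i,0}$, and let $\delta_i$ be that coordinate of $\sum_{j\in\N_i}\tilde p_{ij,0}$. Since $p_{i0,0}-p_{j0,0}=p_{ij,0}$, equations \eqref{eq:prot}, \eqref{eq:decay} and \eqref{eq:Ta} give
\[
\dot x=-c_1\sig(Hx-\delta)^\alpha,\qquad|\delta_i(t)|\le\varepsilon\nu_i\quad(t\ge T_a).
\]

The minimum of $\theta_0=0,\theta_1,\dots,\theta_n$ cannot occur at an index $i\ge1$, since there we would have $\nu_i=(H\theta)_i\le0$. So $\theta_i>0$ for $i\ge1$, and the box
\[
K=\{w\in\mathbb R^n:\ |w_i|\le\varepsilon\theta_i\text{ for all }i\}
\]
contains $0$. Let $R(t)$ be the distance from $x(t)$ to $K$ in the norm $\norm x_H=\sqrt{x^THx}$. Then $R$ is locally Lipschitz, and $R(T_a)^2\le2V_l(T_a)$.

\emph{Sign comparison.} Fix $t\ge T_a$. Let $w$ be the point of $K$ nearest to $x=x(t)$ in this norm, and put $g=H(x-w)$. Suppose that $g_i>0$. Increasing $w_i$ slightly would decrease $\norm{x-w}_H$, so $w_i=\varepsilon\theta_i$. Since $w_j\le\varepsilon\theta_j$ for every $j$,
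\[
(Hw)_i=\sum_{j\in\N_i}(w_i-w_j)\ge\varepsilon(H\theta)_i=\varepsilon\nu_i\ge\delta_i.
\]
Hence $(Hx-\delta)_i\ge g_i$. Symmetrically, $g_i<0$ implies $(Hx-\delta)_i\le g_i$. Therefore
\begin{equation}
g^T\sig(Hx-\delta)^\alpha\ge\sum_i|g_i|^{1+\alpha}\ge\norm g^{1+\alpha}\ge(\sigma R^2)^{\frac{1+\alpha}2}.\label{eq:key}
\end{equation}
The second inequality holds because $1+\alpha\le2$, and the third because $\sigma H\preceq H^2$.

\emph{Integration.} Suppose that $R(t)>0$ and that $R$ and $x$ are differentiable at $t$. With $w$ held fixed, the function $s\mapsto\norm{x(s)-w}_H^2-R(s)^2$ is nonnegative and vanishes at $s=t$. Its derivative there is zero, so $R\dot R=g^T\dot x$. By \eqref{eq:key},
\[
\frac{d}{dt}R^{1-\alpha}\le-\kappa,\qquad\kappa=c_1(1-\alpha)\sigma^{\frac{1+\alpha}2},
\]
for almost every $t\ge T_a$ with $R(t)>0$. Thus $R$ decreases on every interval where it is positive, and it cannot leave zero. If $R(t)>0$, integration over $[T_a,t]$ gives
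\[
t-T_a<R(T_a)^{1-\alpha}/\kappa\le T_l.
\]
So $x(t)\in K$ for all $t\ge T_a+T_l$. Applying this to both coordinates and using $\norm\theta\le\norm\nu/\sigma$ proves \eqref{eq:box}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
\label{pf:cor}

Let $s=t_a/\Delta t\ge1$, so that $2\lfloor s\rfloor\ge s$. By Theorem~\ref{th:1} and the definition of $t_a$,
\[
\rho_{ij}^{\lfloor s\rfloor}\norm{\tilde p_{ij,0}(t_0)}\le\lambda_{ij}^{s}\norm{\tilde p_{ij,0}(t_0)}\le\varepsilon.
\]
Hence Theorem~\ref{th:3} applies with $T_a=t_a$. Testing $H$ on the all-ones vector gives $\sigma\le|\N_0|/n\le1$, and so
\[
T_l=\frac\gamma{c_1}\cdot\frac{(2\sigma)^{\frac{1-\alpha}2}}{2(1+\alpha)}\,t_l\le t_l.
\]
Finally, $(\varepsilon\nu_i)^2\le(\varepsilon\nu_i)^{1+\alpha}$ and $1+3\alpha\ge2\alpha(1+\alpha)$. Therefore $2\varepsilon^2\norm\nu^2/\sigma^2\le b^2$, and \eqref{eq:box} gives the claim. \hfill$\blacksquare$

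\end{document}
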